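\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lp}[1]{\mathbf{L}^{#1}}
\newcommand{\Lloc}{\mathbf{L}^1_{\mathrm{loc}}}
\newcommand{\Ck}[1]{\mathbf{C}^{#1}}
\newcommand{\BV}{\mathbf{BV}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
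\newcommand{\hyp}[1]{\ensuremath{\boldsymbol{(#1)}}}
\newcommand{\wto}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\tv}{TV}

\begin{document}

\title{Sharp Rates for the Control of Conservation Laws\\ in the Nonlocal-to-Local Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \emph{nonlocal-to-local} limit of control problems for traffic-type conservation laws. The control is the initial datum, and it is only required to take values in $[0,1]$. The speed is strictly decreasing, the flux is uniformly concave, and the kernel, of width $H$, is bounded, one-sided and monotone, with a finite fourth moment. We prove that the nonlocal problems $\Gamma$-converge to the local one in the weak-* topology, for all continuous state costs, if and only if the derivative of the kernel satisfies Cram\'er's condition. Under this condition almost minimizers converge, up to a subsequence, to minimizers. For smooth integral costs with $\BV$ targets, observed away from $t=0$, the optimal values converge at the rate $H|\log H|$, and this rate is optimal. If the observation starts at $t=0$ we obtain $H|\log H|^2$. For a regularized quadratic tracking problem with linear speed on a ring road we also obtain a rate for the minimizers.

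\medskip
\noindent\textbf{MSC 2020:} 35L65, 49J20, 49J45, 35F21.
\end{abstract}

\section{Introduction}
Our goal is to determine when, and how accurately, a control problem for a nonlocal conservation law approximates its local counterpart if the control is the initial datum and has no regularity. The nonlocal state equation is the traffic model \cite{BG}
\begin{equation}\label{eq:nl}
\begin{cases}
\partial_t u_H+\partial_x\big(u_H\,v(u_H*\eta_H)\big)=0,\\
u_H(0,\cdot)=u_o,
\end{cases}
\end{equation}
where $x\in\R$, $\eta_H(x)=\frac1H\eta(\frac xH)$, the speed $v$ is decreasing and $\eta$ is a non-decreasing probability density on $]-\infty,0]$. Its formal limit as $H\to0^+$ is
\begin{equation}\label{eq:loc}
\begin{cases}
\partial_t u+\partial_x f(u)=0,\qquad f(u)\coloneqq u\,v(u),\\
u(0,\cdot)=u_o.
\end{cases}
\end{equation}

For a fixed datum, convergence to the entropy solution of \eqref{eq:loc} is known in many cases. The exponential kernel is treated in \cite{BS,CCDKP}, and one-sided Lipschitz data away from vacuum in \cite{CCMS21}. For convex kernels and $\BV$ data, the authors of \cite{CCMS23} prove that $u_H*\eta_H$ converges in $\Lp1$ at the rate $\sqrt H$. In \cite{CDH}, compensated compactness gives the strong convergence of $u_H*\eta_H$ for data in $\Lp1\cap\Lp\infty$ and strictly monotone kernels, and also for the constant kernel with linear speed. In \cite{KP} the equation is rewritten as a Hamilton--Jacobi equation for the primitive. This yields weak-* convergence for all monotone kernels and, for convex or concave fluxes, an error estimate in terms of the first moment of the kernel.

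The control problems we compare are the minimization over a set $\Uad$ of
\begin{equation}\label{eq:G}
\cG_H(u_o)\coloneqq\cJ(u_H(T))+\cK(u_H)+\cI(u_o),\qquad
\cG(u_o)\coloneqq\cJ(u(T))+\cK(u)+\cI(u_o).
\end{equation}
Friedrich, Herty and Nocita \cite{FHN} study the $\Gamma$-convergence of $\cG_H$ to $\cG$, and deduce the convergence of minimizers along subsequences, in two settings. In the first, $\eta\le D\eta'$ and the controls are uniformly one-sided Lipschitz and uniformly positive. In the second, $\eta$ is exponential and the controls have uniformly bounded variation. Keimer, Pflug and Rodestock \cite{KPR} obtain related results for further kernels, again under a uniform bound on the total variation. In both papers the controls range in a strongly precompact set. We know of no result without such an assumption, and of no sharp rate for the optimal values.

Compactness of the controls cannot be dropped for every kernel. The reason is the presence of undamped travelling waves, observed in \cite{HD}.

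\begin{example}\label{ex:1}
Let $\eta=\mathbf 1_{[-1,0]}$, and let $u_o^H$ be $H$-periodic, with values in $\{0,1\}$ and mean $\frac12$. Then $u_o^H*\eta_H\equiv\frac12$, so $u_H(t,x)=u_o^H(x-v(\frac12)t)$. As $H\to0^+$ the controls converge weakly-* to $\frac12$. The cost $\int_0^1u_H(1-u_H)(T,x)\dd x$ is always $0$, while the local cost of the limit control is $\frac14$.
\end{example}

Our first result identifies the kernels for which nothing of this kind happens. We assume throughout that $v'<0$, that $f$ is uniformly concave, and that $\eta$ is bounded with a finite fourth moment. Suppose that the derivative of $\eta$ satisfies Cram\'er's condition \hyp{C} of Section~\ref{sec:2}, which is the case as soon as $\eta'\neq0$ on a set of positive measure. Then $\Gamma$-convergence and convergence of almost minimizers hold on every weak-* closed set of $[0,1]$-valued controls (Theorems~\ref{thm:gamma} and~\ref{thm:min}). This covers both settings of \cite{FHN}. If \hyp{C} fails, both conclusions fail for an explicit cost (Theorem~\ref{thm:nec}).

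Our main result is quantitative. Under \hyp{C}, for $\Ck2$ integral costs with $\BV$ targets, observed on a bounded interval and away from $t=0$, Theorem~\ref{thm:rate} gives
\begin{equation}\label{eq:intro}
\Big|\inf_{\Uad}\cG_H-\min_{\Uad}\cG\Big|\le C\,H|\log H|.
\end{equation}
Moreover, an optimal nonlocal control is optimal for the local problem up to an error of the same size. Apart from the logarithm, this is twice the order that the $\Lp1$ estimate of \cite{CCMS23} would suggest. Theorem~\ref{thm:sharp} shows that \eqref{eq:intro} is optimal for every admissible $v$ and $\eta$. In Theorem~\ref{thm:ring} we deduce a rate for the minimizers of a periodic tracking problem with linear speed.

The positive results rest on an estimate for the density $u_H$ itself, valid under \hyp{C} and uniform over all controls (Theorem~\ref{thm:L2}):
\[
\int_I|u_H(t,x)-u(t,x)|^2\dd x\le C\,H\log\Big(2+\frac tH\Big)\Big(1+\frac{|I|}{t}\Big).
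\]
To prove it we first compare the primitives, using the formulation of \cite{KP}. Their distance is of order $H|\log H|$, as in the vanishing viscosity limit of uniformly convex Hamilton--Jacobi equations \cite{QSTY,CD,CG}. The usual way from such a weak bound to a strong one \cite{Tad} needs a one-sided Lipschitz estimate on the approximations. This is not available, because \eqref{eq:nl} transports the discontinuities of $u_o$. Instead we combine the entropy balance for $u_H*\eta_H$ found in \cite{CCMS23,CDH} with one for $u_H$, and we test it against a weight built from the primitive. This is a localized and quantitative form of Tartar's argument \cite{Tar}, in the spirit of the interaction estimates of \cite{GP}.

\section{Background on nonlocal and local conservation laws}\label{sec:2}
Here we fix the hypotheses and collect the known facts that we use. We normalize the maximal density to $1$ and assume:
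\begin{itemize}
\item[\hyp{v}] $v\in\Ck2([0,1])$, and there is $\delta>0$ such that $v'\le-\delta$ and $f''\le-\delta$ on $[0,1]$.
\item[\hyp{\eta}] $\eta\ge0$ is bounded, vanishes on $]0,+\infty[$ and is non-decreasing on $]-\infty,0]$. Moreover $\int_\R\eta\dd x=1$ and $\int_\R x^4\eta\dd x<\infty$.
\end{itemize}
The controls belong to
\[
\cU\coloneqq\{u_o\in\Lp\infty(\R):0\le u_o\le1\}.
\]
We give $\cU$ the weak-* topology, which is compact and metrizable. Convergence in $\cU$ is equivalent to locally uniform convergence of the primitives $U_o(x)\coloneqq\int_0^xu_o$.

Set $\gamma(s)\coloneqq\eta(-s)$. There is a finite positive measure $\mu$ on $]0,+\infty[$ such that $\gamma(s)=\mu(]s,+\infty[)$ for a.e.\ $s>0$, and $\mu$ has a finite fourth moment. We write $z^s(x)\coloneqq z(x+s)$ and
\[
Kz\coloneqq z*\eta=\int_0^\infty z^s\,\gamma(s)\dd s,\qquad Lz\coloneqq\int(z^s-z)\dd\mu(s).
\]
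By Fubini's theorem,
\begin{equation}\label{eq:KL}
\partial_xKz=Lz\quad\text{for bounded }z,\qquad K\partial_xZ=LZ\quad\text{for Lipschitz }Z.
\end{equation}
The following form of Cram\'er's condition is assumed only where stated:
\begin{itemize}
\item[\hyp{C}] $\displaystyle\liminf_{\xi\to+\infty}\Lambda(\xi)>0$, where $\Lambda(\xi)\coloneqq\int(1-\cos\xi s)\dd\mu(s)$.
\end{itemize}

\begin{lemma}\label{lem:cramer}
Assume \hyp{\eta}. Condition \hyp{C} holds if $\eta'\ne0$ on a set of positive measure, and fails if $\mu$ is purely atomic. If it holds, then $\Lambda(\xi)\ge c\min(1,\xi^2)$ for some $c>0$ and all $\xi\in\R$.
\end{lemma}
\begin{proof}
The first claim is the Riemann--Lebesgue lemma for the absolutely continuous part of $\mu$. For the second, Dirichlet's approximation theorem gives arbitrarily large $\xi$ for which $\cos\xi s$ is close to $1$ at any given finite set of atoms. Finally, $\Lambda$ is even and continuous, and $\Lambda(\xi)/\xi^2\to\frac12\int s^2\dd\mu>0$ as $\xi\to0$. A zero $\xi_0>0$ of $\Lambda$ would give $\Lambda(n\xi_0)=0$ for every integer $n$, which \hyp{C} excludes.
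\end{proof}

The hypotheses of \cite{FHN} imply \hyp{v}, \hyp{\eta} and \hyp{C}. Indeed, $v''\le0$ and $v'\le-\delta$ give $f''\le-2\delta$, and a Lipschitz kernel on $]-\infty,0]$ with $\eta\le D\eta'$ is monotone and decays exponentially.

\begin{theorem}[{\cite[Proposition 2.1]{CCMS23}, \cite[Theorem 2.2]{KP}}]
Assume \hyp{v} and \hyp{\eta}. For every $u_o\in\cU$ and $H>0$, problem \eqref{eq:nl} has a unique bounded weak solution $u_H\in\Ck0([0,+\infty[;\Lloc(\R))$, and $0\le u_H\le1$.
\end{theorem}

By \eqref{eq:KL} and the equation, $u_H*\eta_H$ is Lipschitz in $(t,x)$. Thus $u_H$ solves a continuity equation with a Lipschitz field, and the chain rule for renormalized solutions applies to it. Let $u\in\Ck0([0,+\infty[;\Lloc(\R))$ be the entropy solution of \eqref{eq:loc}, which also takes values in $[0,1]$. We denote by $U_H$ and $U$ the Lipschitz functions which equal $U_o$ at $t=0$ and satisfy
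\[
\partial_xU_H=u_H,\quad \partial_tU_H=-u_H\,v(u_H*\eta_H),\qquad\partial_xU=u,\quad\partial_tU=-f(u).
\]
In particular, $U_H$ is constant along the characteristics $\dot X=v\big((u_H*\eta_H)(t,X)\big)$. To describe $U$, let
\[
\Phi(t,x)\coloneqq\min_{p\in[0,1]}\big(px-tf(p)\big).
\]
Then $\Phi(0,x)=\min(x,0)$. For $t>0$ the function $\Phi$ is $\Ck1$, and $\partial_x\Phi$ is the centred rarefaction from $1$ to $0$. Hence
\begin{equation}\label{eq:Phi}
\partial_t\Phi+f(\partial_x\Phi)=0,\qquad0\le\partial_x\Phi\le1,\qquad-\frac1{\delta t}\le\partial_x^2\Phi\le0.
\end{equation}

\begin{theorem}[{Hopf--Lax formula, \cite{Lax}, \cite[Section 11.4]{Daf}}]\label{thm:HL}
Assume \hyp{v} and let $u_o\in\cU$. For $t>0$ and $x\in\R$,
\begin{equation}\label{eq:HL}
U(t,x)=\max_{x_0\in\R}\big(U_o(x_0)+\Phi(t,x-x_0)\big),
\end{equation}
and the maximum is attained at a point $x_0=x-tf'(k)$ with $k\in[0,1]$. Moreover $\partial_xu(t)\ge-1/(t\min|f''|)$, so that on every bounded interval $I$
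\begin{equation}\label{eq:TV}
\tv(u(t);I)\le1+\frac{2|I|}{\delta t}.
\end{equation}
\end{theorem}

Slopes outside $[0,1]$ play no role in \eqref{eq:HL} because $0\le U_o'\le1$. Finally, the change of variables $(t,x)\mapsto(t/H,x/H)$ preserves $\cU$ and \eqref{eq:loc}, reduces \eqref{eq:nl} to the case $H=1$, and divides the primitives by $H$.

\section{Uniform estimates in the \emph{nonlocal-to-local} limit}
In this section \hyp{v} and \hyp{\eta} are in force. Unless otherwise indicated, the positive constants $c$, $C$, $C_i$ depend only on $v$ and $\eta$.

\subsection{The estimate on the primitives}
We start with a comparison principle for the operator
\[
\cN_H[\Psi]\coloneqq\partial_t\Psi+\partial_x\Psi\;v(\partial_x\Psi*\eta_H).
\]
The monotonicity behind it is the one exploited in \cite{KP}.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\Psi\in\Ck1([0,\bar t]\times\R)$ have bounded derivatives, with $0\le\partial_x\Psi\le1$, and let $h\ge0$ be continuous on $[0,\bar t]$. For either choice of sign, if $\pm\,\cN_H[\Psi]\ge-h(t)$, then
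\[
\sup_\R\pm(U_H-\Psi)(t)\le\sup_\R\pm\big(U_o-\Psi(0)\big)+\int_0^th\qquad\text{for }t\in[0,\bar t].
\]
\end{lemma}
\begin{proof}
We may take $H=1$. Let $Z\coloneqq\pm(U_1-\Psi)-\int_0^th$ and $m(t)\coloneqq\sup_\R Z(t)$. We may assume that $m(0)$ is finite, and then $m$ is Lipschitz. Along a characteristic $X$, by \eqref{eq:KL},
\[
\frac{\mathrm d}{\mathrm dt}Z(t,X(t))\le\pm\,\partial_x\Psi\,\big(v(K\partial_x\Psi)-v(K\partial_xU_1)\big)=a\,LZ
\]
with $0\le a\le\|v'\|_\infty$. The right-hand side is at most $\kappa(m-Z)$, where $\kappa\coloneqq\|v'\|_\infty\,\mu(]0,+\infty[)$. We integrate and take the supremum over all characteristics:
\[
e^{\kappa t}m(t)\le m(0)+\kappa\int_0^te^{\kappa s}m(s)\dd s.
\]
Gronwall's lemma gives $m(t)\le m(0)$.
\end{proof}

\begin{proposition}\label{prop:prim}
For all $u_o\in\cU$, $H>0$ and $t\ge0$,
\[
\|U_H(t)-U(t)\|_{\Lp\infty(\R)}\le C\,H\log(2+t/H).
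\]
\end{proposition}
\begin{proof}
Take $H=1$, fix $(\bar t,\bar x)$ with $\bar t>0$, and let $x_0$ be a maximum point in \eqref{eq:HL} for $U(\bar t,\bar x)$. On $[0,\bar t]\times\R$ define
\[
\Psi^-(t,x)\coloneqq U_o(x_0)+\Phi(t+1,x-x_0),\qquad
\Psi^+(t,x)\coloneqq U(\bar t,\bar x)-\Phi(\bar t+1-t,\bar x-x).
\]
Both functions solve $\partial_t\Psi+f(\partial_x\Psi)=0$ and satisfy $0\le\partial_x\Psi\le1$. Since $|Kz-z|\le C\|\partial_xz\|_\infty$, \eqref{eq:Phi} gives
\[
|\cN_1[\Psi^-]|\le\frac C{t+1},\qquad|\cN_1[\Psi^+]|\le\frac C{\bar t+1-t}.
\]
Recall that $|\partial_t\Phi|\le C$. From $U_o(x)\ge U_o(x_0)+\Phi(0,x-x_0)$ and from \eqref{eq:HL} we get $\Psi^-(0)-C\le U_o\le\Psi^+(0)+C$. Also $|\Psi^\pm(\bar t,\bar x)-U(\bar t,\bar x)|\le C$. Lemma~\ref{lem:comp} then gives $|U_1-U|(\bar t,\bar x)\le C+C\log(1+\bar t)$.
\end{proof}

\subsection{The estimate on the densities}
Until Theorem~\ref{thm:L2} we take $H=1$ and write $\rho\coloneqq u_1$ and $w\coloneqq K\rho$. The dissipation in \eqref{eq:nl} degenerates at vacuum, so we measure oscillations by
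\[
d(a,b)\coloneqq\frac{b^3-a^3}6-\frac{a^2}2(b-a)=\frac{(b-a)^2(b+2a)}6,\qquad a,b\in[0,1].
\]
This function is convex in $b$, and it is comparable to both $(a+b)(a-b)^2$ and $(a^{3/2}-b^{3/2})^2$. Therefore
\begin{equation}\label{eq:d}
|a-b|\le C\,d(a,b)^{1/4},\qquad a|a-b|\le C\,d(a,b)^{1/2},\qquad d(b,b')\le C\big(d(a,b)+d(a,b')\big).
\end{equation}
The measure $\nu\coloneqq\mu+(\gamma+\gamma*\gamma)\dd s$ is finite and has a finite fourth moment. We set
\[
E\coloneqq\int d(\rho,\rho^s)\dd\mu(s),\qquad\theta\coloneqq\Big(\int d(\rho,\rho^s)\dd\nu(s)\Big)^{1/4}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
E\le\theta^4,\qquad d(\rho,w)\le\int d(\rho,\rho^s)\gamma(s)\dd s\le\theta^4,\qquad\int d(\rho,w^s)\gamma(s)\dd s\le\theta^4.
\end{equation}
Given a constant state $k\in[0,1]$, we also write
\[
y\coloneqq\rho-k,\qquad\lambda\coloneqq f'(k),\qquad\beta(a)\coloneqq\frac{(a-k)^2}2,\qquad q(a)\coloneqq\int_k^a(\xi-k)\big(f'(\xi)-\lambda\big)\dd\xi.
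\]
The equation dissipates $E$, while the error terms will involve $\theta$. The next lemma links the two. It is the only place where \hyp{C} is used.

\begin{lemma}[Localized Poincar\'e inequality]\label{lem:poinc}
Assume \hyp{C}. Let $k\in[0,1]$, $r>0$, $x_1\in\R$ and $\chi(x)\coloneqq(1-|x-x_1|/r)_+$. Then, at every time,
\[
\int\chi^4\theta^4\dd x\le C_1\Big(\int\chi^4E\dd x+\frac1{r^2}\int\chi^2y^2\dd x+\frac1{r^3}\Big).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cramer}, $\int(1-\cos\xi s)\dd\nu\le C\min(1,\xi^2)\le C\Lambda(\xi)$. By Plancherel's theorem, every $\psi\in\Lp2(\R)$ then satisfies
\begin{equation}\label{eq:planch}
\int\|\psi^s-\psi\|_{\Lp2}^2\dd\nu(s)\le C\int\|\psi^s-\psi\|^2_{\Lp2}\dd\mu(s).
\end{equation}
We choose $\psi=\chi^2z$ with $z\coloneqq\rho^{3/2}-k^{3/2}$. Then
\[
\psi^s-\psi=\chi^2(z^s-z)+R_s,\qquad|R_s|\le\big(2\chi^s|\chi^s-\chi|+|\chi^s-\chi|^2\big)|z^s|.
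\]
We have $|z|\le\min(1,\frac32|y|)$, $|\chi^s-\chi|\le s/r$ and $\|\chi^s-\chi\|_{\Lp4}^4\le2s^4/r^3$. Hence
\[
\|R_s\|_{\Lp2}^2\le C\frac{s^2}{r^2}\int\chi^2y^2\dd x+C\frac{s^4}{r^3}.
\]
Since $(z^s-z)^2$ is comparable to $d(\rho,\rho^s)$, the claim follows from \eqref{eq:planch}.
\end{proof}

\begin{lemma}[Entropy balance]\label{lem:ent}
There is $C_2$ with the following property. For all $A\ge C_2$ and $k\in[0,1]$, the function $\cE\coloneqq\beta(\rho)+A\beta(w)$ satisfies
\begin{equation}\label{eq:ent}
\partial_t\cE+\lambda\,\partial_x\cE+\partial_x\cR\le-\delta E+\frac{C_2}A\,\theta^4
\end{equation}
in the sense of distributions, where $\cR$ is a bounded function such that
\begin{equation}\label{eq:R}
|\cR-(1+A)\,q(\rho)|\le C_A\,\theta\,(|y|+\theta)^2.
\end{equation}
The constant $C_A$ depends only on $A$, $v$ and $\eta$.
\end{lemma}
\begin{proof}
In the frame moving with speed $v(k)$, the function $v$ is replaced by $v-v(k)$ and the statement is unchanged. So we assume $v(k)=0$. With $g\coloneqq-v$ we have $g'\ge\delta$, $\lambda=-kg'(k)$ and
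\[
\partial_t\rho=\partial_x(\rho g(w)),\qquad\partial_xw=L\rho,\qquad\partial_tw=L[\rho g(w)].
\]

\noindent\textbf{Step 1: the balance for $w$.} This step is the computation of \cite{CCMS23} and \cite[Proposition 3.1]{CDH}. Let $G(b)\coloneqq\int_k^bg$, $M(b)\coloneqq(b-k)g(b)-G(b)$ and
\begin{equation}\label{eq:D}
D\coloneqq\int\rho^s\int_w^{w^s}\big(g(w^s)-g(\xi)\big)\dd\xi\dd\mu(s)\ge\frac\delta2\int\rho^s(w^s-w)^2\dd\mu(s).
\end{equation}
The inner integral equals $M(w^s)-(w-k)g(w^s)+G(w)$, and it vanishes for $s=0$. Thus $D=L[\rho M(w)]-(w-k)L[\rho g(w)]+G(w)L\rho$, that is,
\begin{equation}\label{eq:bw}
\partial_t\beta(w)=\partial_x\Big(K[\rho M(w)]+\int_k^wG\Big)-D.
\end{equation}

\noindent\textbf{Step 2: the balance for $\rho$.} Let $\Pi(a)\coloneqq a^3/6-k^2a/2$. Then $a\beta'(a)-\beta(a)=\Pi'(a)$ and $\Pi'(a)(b-a)=\Pi(b)-\Pi(a)-d(a,b)$. The chain rule gives
\[
\partial_t\beta(\rho)-\partial_x\big(\beta(\rho)g(w)\big)=g'(w)\,\Pi'(\rho)L\rho=g'(w)\,L[\Pi(\rho)]-g'(w)E.
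\]
Define
\[
N(b)\coloneqq\int_k^bg''(\xi)\Big(\frac{\xi^2}6-\frac{k^2}2\Big)\dd\xi,\qquad F(a,b)\coloneqq g'(b)\Pi(a)-aN(b),
\]
so that
\begin{equation}\label{eq:F}
\partial_aF=\tfrac12g'(b)(a^2-k^2)-N(b),\qquad\partial_bF=\tfrac16g''(b)\,a\,(a^2-b^2).
\end{equation}
Since $g'(w)L[\Pi(\rho)]=\int\big(F(\rho^s,w)-F(\rho,w)\big)\dd\mu+N(w)L\rho$, we obtain
\begin{equation}\label{eq:brho}
\partial_t\beta(\rho)=\partial_x\Big(\beta(\rho)g(w)+K[F(\rho,w)]+\int_k^wN\Big)-g'(w)E+S,
\end{equation}
where $S\coloneqq\int\big(F(\rho^s,w)-F(\rho^s,w^s)\big)\dd\mu$. The factor $a$ in $\partial_bF$ matches the weight in \eqref{eq:D}. Indeed, \eqref{eq:d} and \eqref{eq:jensen} give $\int\rho^s|\rho^s-w|^2\dd\mu\le C\int d(w,\rho^s)\dd\mu\le C\theta^4$, and hence
\[
|S|\le C\int\rho^s|w^s-w|\big(|\rho^s-w|+|w^s-w|\big)\dd\mu\le C\big(\theta^2\sqrt D+D\big).
\]
By Young's inequality there is $C_2$ such that $|S|\le AD+C_2\theta^4/A$ for all $A\ge C_2$. Adding $A$ times \eqref{eq:bw} to \eqref{eq:brho}, we get \eqref{eq:ent} with $\cR\coloneqq Z_0(\rho,w)+K[Z_1(\rho,w)]$, where
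\begin{align*}
Z_0(a,b)&\coloneqq-\beta(a)g(b)-\int_k^b(N+AG)-\lambda\big(\beta(a)+A\beta(b)\big),\\
Z_1(a,b)&\coloneqq F(k,k)-F(a,b)-A\,aM(b).
\end{align*}

\noindent\textbf{Step 3: the flux.} The function $(Z_0+Z_1)(a,a)$ vanishes at $a=k$. Using \eqref{eq:F}, $M'(a)=(a-k)g'(a)$ and $\beta(a)+\Pi'(a)=a(a-k)$, we find that its derivative is
\[
(1+A)(a-k)\big(-g(a)-ag'(a)-\lambda\big)=(1+A)\,q'(a).
\]
So $(Z_0+Z_1)(a,a)=(1+A)q(a)$. Next, we have
\[
|\lambda|\le Ck,\quad|g(b)|\le C|b-k|,\quad|G(b)|+|M(b)|\le C|b-k|^2,\quad|N(b)|\le C(b+k)|b-k|.
\]
Since $|a-k|$ and $|b-k|$ are at most $a+b+k$, these bounds and \eqref{eq:F} give
\[
|\nabla Z_i(a,b)|\le C_A\,(a+b+k)\big(|a-k|+|b-k|\big)\qquad\text{on }[0,1]^2,\quad i=0,1.
\]
Given $(a,b)$, put $e\coloneqq|a-\rho|+|b-\rho|$ and $\sigma\coloneqq(d(\rho,a)+d(\rho,b))^{1/4}$. By \eqref{eq:d}, $e\le C\sigma$ and $\rho e\le C\sigma^2$. Integration along the segment from $(\rho,\rho)$ to $(a,b)$ yields
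\[
|Z_i(a,b)-Z_i(\rho,\rho)|\le C_A\,e\,(\rho+|y|+e)(|y|+e)\le C_A\,(\sigma y^2+\sigma^3).
\]
For $i=0$ we take $(a,b)=(\rho,w)$. For $i=1$ we take $(a,b)=(\rho^s,w^s)$ and integrate against $\gamma(s)\dd s$. H\"older's inequality and \eqref{eq:jensen} then give \eqref{eq:R}.
\end{proof}

We can now show that $\rho$ is close to a constant in $\Lp2$ wherever its primitive has stayed close to an affine solution.

\begin{proposition}[Local estimate]\label{prop:local}
Assume \hyp{C}. There is $\eps_0\ge1$, depending only on $v$ and $\eta$, such that the following holds. Let $\eps\ge\eps_0$, $r>0$, $\bar t\ge\tau\coloneqq r^2/\eps$, $\bar x\in\R$ and $k\in[0,1]$. Let $\ell(t,x)=\ell_0+kx-f(k)t$ with $\ell_0\in\R$, and suppose that
\[
|U_1-\ell|\le\eps\quad\text{on}\quad\big\{(t,x):\ \bar t-\tau\le t\le\bar t,\ \ |x-\bar x-\lambda(t-\bar t)|\le r\big\}.
\]
Then
\[
\int_{\bar x-r/2}^{\bar x+r/2}|\rho(\bar t,x)-k|^2\dd x\le C\,\frac{\eps^2}r.
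\]
\end{proposition}
\begin{proof}
Fix $A\coloneqq C_2\max(1,6C_1/\delta)$. For $t\in[\bar t-\tau,\bar t]$ set
\[
P\coloneqq U_1-\ell,\quad\chi\coloneqq\Big(1-\frac{|x-\bar x-\lambda(t-\bar t)|}r\Big)_+,\quad\varphi\coloneqq\chi^4\Big(2+\frac P\eps\Big),\quad Y(t)\coloneqq\int\varphi\,\cE\dd x.
\]
The weight $\varphi$ is Lipschitz and $\chi^4\le\varphi\le3\chi^4$. By \eqref{eq:bw} and \eqref{eq:brho}, $Y$ is Lipschitz. We test \eqref{eq:ent} with $\varphi$ and use $\partial_t\chi+\lambda\partial_x\chi=0$ and $\partial_xP=y$. For a.e.\ $t$ this gives
\begin{equation}\label{eq:Y}
Y'\le\frac1\eps\int\chi^4\big[\cE\,(\partial_tP+\lambda\partial_xP)+\cR\,y\big]\dd x+\frac{12}r\int\chi^3|\cR|\dd x+\int\chi^4\Big(\frac{\delta\,\theta^4}{2C_1}-\delta E\Big)\dd x.
\end{equation}
By \eqref{eq:d} and \eqref{eq:jensen}, $|w-\rho|\le C\theta$ and $\rho|w-\rho|\le C\theta^2$. Therefore
\begin{align*}
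\cE&=(1+A)\frac{y^2}2+O\big(\theta(|y|+\theta)\big),\\
\partial_tP+\lambda\partial_xP&=f(k)+\lambda y-\rho\,v(w)=-\int_k^\rho(f'(\xi)-\lambda)\dd\xi+O(\theta^2).
\end{align*}
Together with \eqref{eq:R}, this shows that the square bracket in \eqref{eq:Y} equals
\[
(1+A)\,y\int_k^\rho\Big(\xi-\frac{\rho+k}2\Big)\big(f'(\xi)-\lambda\big)\dd\xi+O\big(\theta(|y|+\theta)^3\big).
\]
In this integral $\lambda$ may be replaced by $f'(\frac{\rho+k}2)$, because the first factor has zero mean. Since $f''\le-\delta$, the leading term is at most $-\delta y^4/12$. We also have $|\cR|\le C(|y|+\theta)^3$. Applying Lemma~\ref{lem:poinc} to the last integral in \eqref{eq:Y}, we arrive at
\[
Y'\le-c\int\chi^4\Big(\frac{y^4}\eps+\theta^4\Big)\dd x
+C\int\Big(\frac{\chi^4\theta(|y|+\theta)^3}\eps+\frac{\chi^3(|y|+\theta)^3}r+\frac{\chi^2y^2}{r^2}\Big)\dd x+\frac C{r^3}.
\]
The support of $\chi(t)$ has length $2r$, and $\eps\ge1$. By Young's inequality, the last two terms are therefore bounded by
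\[
\frac c{2\eps}\int\chi^4y^4\dd x+\frac{C_3}\eps\int\chi^4\theta^4\dd x+C_3\frac{\eps^3}{r^3}.
\]
We choose $\eps_0\coloneqq1+2C_3/c$ and obtain
\[
Y'\le-\frac c{2\eps}\int\chi^4(y^4+\theta^4)\dd x+C_3\frac{\eps^3}{r^3}.
\]
Since $\cE\le C(y^2+\theta^2)$, the Cauchy--Schwarz inequality gives $Y^2\le Cr\int\chi^4(y^4+\theta^4)\dd x$. Thus $Y'\le-aY^2+b$, with $a=c'/(\eps r)$, $b=C_3\eps^3/r^3$ and a constant $c'>0$. The function $\frac1{a(t-\bar t+\tau)}+\sqrt{b/a}$ is a supersolution of this inequality, and it blows up at $t=\bar t-\tau$. Hence
\[
Y(\bar t)\le\frac1{a\tau}+\sqrt{\frac ba}\le C\frac{\eps^2}r.
\]
It remains to note that $\varphi\,\cE\ge y^2/32$ when $t=\bar t$ and $|x-\bar x|\le r/2$.
\end{proof}

\begin{theorem}[Uniform \emph{nonlocal-to-local} limit]\label{thm:L2}
Assume \hyp{v}, \hyp{\eta} and \hyp{C}. For all $u_o\in\cU$, $H>0$, $t>0$ and every bounded interval $I$,
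\begin{equation}\label{eq:L2}
\int_I|u_H(t,x)-u(t,x)|^2\dd x\le C\,H\log\Big(2+\frac tH\Big)\Big(1+\frac{|I|}t\Big).
\end{equation}
\end{theorem}

The constant does not depend on $u_o$, which may vanish and may have infinite variation. The proof applies Proposition~\ref{prop:local} around each point, at a scale which is small near the shocks of $u(t)$ and large where $u(t)$ varies slowly.

\begin{proof}
We may take $H=1$. We may also assume $t\ge1$, since otherwise the bound by $|I|$ suffices. Let $\eps\coloneqq C_4\log(2+t)$, with $C_4$ so large that $\eps\ge\eps_0$ and, by Proposition~\ref{prop:prim}, $|U_1-U|\le\eps$ on $[0,t]\times\R$.

\medskip\noindent\textbf{Step 1: the local scale.} Consider the measure $m\coloneqq|\partial_xu(t)|+t^{-1}\dd x$ and define
\[
r(x)\coloneqq\sup\big\{r>0:\ r\,m(]x-r,x+r[)\le\eps\big\},\qquad B_x\coloneqq\,]x-r(x),x+r(x)[\,.
\]
Then $r(x)>0$ and
\begin{equation}\label{eq:r}
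r(x)\,m(B_x)\le\eps\le r(x)\,m(\overline{B_x}),\qquad r(x)^2\le\eps t/2.
\end{equation}
If $|x'-x|<r(x)$, the radius $r(x)-|x'-x|$ is admissible at $x'$. So $r(\cdot)$ is $1$-Lipschitz.

\medskip\noindent\textbf{Step 2: the estimate at that scale.} Fix $x$, write $r=r(x)$, and let $x_0=x-tf'(k)$ be as in Theorem~\ref{thm:HL}. Put $\lambda=f'(k)$ and
\[
\ell(t',x')\coloneqq U_o(x_0)+k(x'-x_0)-f(k)t',
\]
so that $\ell(t,x)=U(t,x)$. From \eqref{eq:HL} and $f(p)\le f(k)+\lambda(p-k)-\frac\delta2(p-k)^2$ we get
\begin{equation}\label{eq:below}
(U-\ell)(t',x')\ge-\frac{|x'-x-\lambda(t'-t)|^2}{2\delta t'}\qquad\text{for }t'>0.
\end{equation}
For $t'=t$ this implies $u(t,x-)\le k\le u(t,x+)$. By \eqref{eq:r} it follows that
\begin{equation}\label{eq:uk}
|u(t)-k|\le\eps/r\quad\text{a.e.\ on }B_x,\qquad|U-\ell|(t,\cdot)\le\eps\quad\text{on }\overline{B_x}.
\end{equation}
By concavity, $(\partial_t+\lambda\partial_x)(U-\ell)=f(k)+\lambda(u-k)-f(u)\ge0$. Combining this with \eqref{eq:r}, \eqref{eq:below} and \eqref{eq:uk}, we find
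\[
-\frac\eps{2\delta}\le(U-\ell)(t',x')\le\eps\qquad\text{if }\ \frac t2\le t'\le t\ \text{ and }\ |x'-x-\lambda(t'-t)|\le r.
\]
On this set $|U_1-\ell|\le\eps'\coloneqq(2+1/\delta)\eps$, and $r^2/\eps'\le t/2$. Proposition~\ref{prop:local}, applied with $\eps'$, and \eqref{eq:uk} give
\begin{equation}\label{eq:scale}
\int_{|x'-x|\le r(x)/2}|u_1-u|^2(t,x')\dd x'\le C\frac{\eps^2}{r(x)}.
\end{equation}

\noindent\textbf{Step 3: summation.} For $j=1,2$, let $I_j$ be the closed neighbourhood of $I$ of radius $j\sqrt{\eps t}$. If $x'\in I$ and $|x-x'|\le r(x')/4$, then $x\in I_1$, $|x-x'|\le r(x)/2$ and $r(x)\le\frac54r(x')$. We divide \eqref{eq:scale} by $r(x)$, integrate over $I_1$ and use Fubini's theorem:
\begin{equation}\label{eq:sum}
\int_I|u_1-u|^2(t,x')\dd x'\le C\eps^2\int_{I_1}\frac{\mathrm dx}{r(x)^2}.
\end{equation}
We now select points $x_1,x_2,\dots$ as follows. Among the $x\in I_1$ for which $\overline{B_x}$ is disjoint from $\overline{B_{x_1}},\dots,\overline{B_{x_{i-1}}}$, we choose $x_i$ with $r(x_i)$ at most twice the infimum of $r$. The procedure stops, because $r$ has a positive minimum on $I_1$.

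Given $x\in I_1$, let $i$ be the first index for which $\overline{B_x}$ meets $\overline{B_{x_i}}$. Then $r(x_i)\le2r(x)$ and $|x-x_i|\le3r(x)$. Using \eqref{eq:r} and the disjointness of the selected intervals, we get
\[
\int_{I_1}\frac{\mathrm dx}{r(x)^2}\le\sum_i\int_\R\frac{25\dd x}{(r(x_i)+|x-x_i|)^2}=\sum_i\frac{50}{r(x_i)}\le\frac{50}\eps\,m(I_2).
\]
Finally, $\eps\le Ct$ and \eqref{eq:TV} give $m(I_2)\le C(1+|I|/t)$. Inserting these bounds in \eqref{eq:sum} proves \eqref{eq:L2}.
\end{proof}

\section{Control problem with bounded controls}
We now turn to the functionals \eqref{eq:G}, with $T>0$ fixed. Let $\Uad\subset\cU$ be non-empty. We assume:
\begin{itemize}
\item[\hyp{\cJ}] $\cJ:\Lp\infty(\R;[0,1])\to[0,+\infty[$ is continuous for the $\Lloc$ topology.
\item[\hyp{\cK}] $\cK:\Lp\infty([0,T]\times\R;[0,1])\to[0,+\infty[$ is continuous for the $\Lloc$ topology.
\item[\hyp{\cI}] $\cI:\Uad\to[0,+\infty]$ is weak-* lower semi-continuous and not identically $+\infty$.
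\end{itemize}
For $u_o\in\cU$ we write $\cS_H(u_o)\coloneqq\cJ(u_H(T))+\cK(u_H)$ and $\cS(u_o)\coloneqq\cJ(u(T))+\cK(u)$, and we set
\[
\omega(H)\coloneqq\sup_{u_o\in\cU}|\cS_H(u_o)-\cS(u_o)|.
\]
From now on constants may also depend on $T$ and on the costs, but never on $H$ or on the control.

\subsection{$\Gamma$-convergence and convergence of minimizers}

\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}
Assume \hyp{v}, \hyp{\eta}, \hyp{C}, \hyp{\cJ}, \hyp{\cK} and \hyp{\cI}. Then $\cS$ is weak-* continuous on $\cU$. As $H\to0^+$, we have $\omega(H)\to0$, and $\cG_H$ $\Gamma$-converges to $\cG$ on $\Uad$ in the weak-* topology.
\end{theorem}

The two admissible sets of \cite{FHN} are precompact in $\Lloc$, so on them the weak-* and $\Lloc$ topologies coincide. Hence Theorem~\ref{thm:gamma} contains the $\Gamma$-convergence theorem proved there.

\begin{proof}
Let $H_n\to0^+$ and $u_o^n\wto u_o$ in $\cU$. Call $u^n_{H_n}$ and $u^n$ the nonlocal and the local solution with datum $u_o^n$, and fix $t>0$. By Theorem~\ref{thm:HL}, the primitives $U^n(t)$ converge to $U(t)$ locally uniformly. By \eqref{eq:TV} and Helly's theorem, $u^n(t)\to u(t)$ in $\Lloc(\R)$. Theorem~\ref{thm:L2} then gives
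\begin{equation}\label{eq:states}
u^n_{H_n}(t)\to u(t)\quad\text{in }\Lloc(\R)\text{ for every }t>0.
\end{equation}
By dominated convergence, both sequences also converge in $\Lloc([0,T]\times\R)$. Thus
\begin{equation}\label{eq:cont}
\cS(u_o^n)\to\cS(u_o),\qquad\cS_{H_n}(u_o^n)\to\cS(u_o).
\end{equation}
So $\cS$ is continuous and, since $\cU$ is sequentially compact, $\omega(H)\to0$.

\noindent\textbf{Lower bound.} If $u_o^n\wto u_o$ in $\Uad$, then \eqref{eq:cont} and \hyp{\cI} give $\cG(u_o)\le\liminf_n\cG_{H_n}(u_o^n)$.

\noindent\textbf{Upper bound.} By \eqref{eq:cont}, the constant sequence satisfies $\cG_{H_n}(u_o)\to\cG(u_o)$.
\end{proof}

Without strong compactness we do not claim that $\cG_H$ attains its infimum. For $\sigma\ge0$ we therefore call $u_o\in\Uad$ a \emph{$\sigma$-minimizer} of $\cG_H$ if $\cG_H(u_o)\le\inf_{\Uad}\cG_H+\sigma$.

\begin{theorem}[Convergence of minimizers]\label{thm:min}
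In the setting of Theorem~\ref{thm:gamma}, let $\Uad$ be weak-* closed. Then $\cG$ has a minimizer in $\Uad$, and
\begin{equation}\label{eq:values}
\Big|\inf_{\Uad}\cG_H-\min_{\Uad}\cG\Big|\le\omega(H),\qquad\cG(u_o^H)-\min_{\Uad}\cG\le\sigma+2\omega(H)
\end{equation}
for every $\sigma$-minimizer $u_o^H$ of $\cG_H$.

Let $H_n\to0^+$, $\sigma_n\to0$, and let $u_o^n$ be a $\sigma_n$-minimizer of $\cG_{H_n}$. Then a subsequence of $u_o^n$ converges weakly-* to a minimizer of $\cG$, and its states converge strongly as in \eqref{eq:states}. If the sublevel sets of $\cI$ in $\Uad$ are precompact in $\Lloc$, this subsequence converges in $\Lloc$.
\end{theorem}

One may take $\Uad=\cU$ and $\cI=0$. The second admissible set of \cite{FHN} is closed. The first one is closed once the requirement $\tv(u_o)<\infty$ is removed; that requirement does not pass to limits and is not needed here.

\begin{proof}
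The functional $\cG=\cS+\cI$ is lower semi-continuous on a compact set, so it has a minimizer. The bounds \eqref{eq:values} follow from $\cG_H\le\cG+\omega(H)$ and $\cG\le\cG_H+\omega(H)$. They show that $u_o^n$ is a minimizing sequence for $\cG$. Hence its cluster points are minimizers, and $\cI(u_o^n)$ is bounded for large $n$. The remaining claims follow from this and from \eqref{eq:states}.
\end{proof}

\subsection{The rate of convergence}
We consider costs of integral type:
\begin{itemize}
\item[\hyp{R}] For a bounded interval $I$ and some $t_0\in[0,T]$,
\[
\cJ(u)=\int_I\psi_1\big(u(x),z_1(x)\big)\dd x,\qquad\cK(u)=\int_{t_0}^T\!\int_I\psi_2\big(u(t,x),z_2(t,x)\big)\dd x\dd t.
\]
Here $\psi_1,\psi_2\in\Ck2([0,1]\times\R^N)$ are non-negative, $z_1\in\BV(I;\R^N)$, and $z_2$ is bounded and measurable with $\sup_t\tv(z_2(t);I)<\infty$.
\end{itemize}
These costs satisfy \hyp{\cJ} and \hyp{\cK}. The class includes weighted $\Lp p$ tracking functionals with $p\ge2$ and $\BV$ weights and targets. Purely terminal costs correspond to $t_0=T$.

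\begin{theorem}[Rate of convergence]\label{thm:rate}
Assume \hyp{v}, \hyp{\eta}, \hyp{C} and \hyp{R}. For $0<H\le\frac12$,
\[
\omega(H)\le
\begin{cases}
C\,H|\log H|&\text{if }t_0>0,\\
C\,H|\log H|^2&\text{if }t_0=0.
\end{cases}
\]
In particular \eqref{eq:values} holds with these rates for every weak-* closed $\Uad$ and every $\cI$ satisfying \hyp{\cI}, and $C$ does not depend on $\Uad$ or $\cI$.
\end{theorem}

If $\cJ$ and $\cK$ are merely Lipschitz on $\Lp2(I)$ and $\Lp1([0,T];\Lp2(I))$, as for $\Lp1$ tracking, then \eqref{eq:L2} directly gives $\omega(H)\le C(H|\log H|)^{1/2}$. The gain under \hyp{R} comes from the fact that the linearized cost only sees the primitives.

\begin{proof}
Fix $t\in\,]0,T]$, and let $(\psi,z)$ stand for $(\psi_1,z_1)$ or $(\psi_2,z_2(t))$. Put $a\coloneqq\partial_1\psi(u(t),z)$. By \eqref{eq:TV}, $\|a\|_{\Lp\infty(I)}+\tv(a;I)\le C/t$. Taylor's formula gives
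\[
\Big|\int_I\big(\psi(u_H(t),z)-\psi(u(t),z)\big)\dd x\Big|\le\Big|\int_Ia\,\partial_x(U_H-U)(t)\dd x\Big|+C\int_I|u_H(t)-u(t)|^2\dd x.
\]
We integrate the first term by parts and use Proposition~\ref{prop:prim}. For the second we use Theorem~\ref{thm:L2}. Both are at most $CH|\log H|/t$. The left-hand side is also bounded by a constant. We conclude by taking $t=T$ for $\cJ$ and by integrating over $[t_0,T]$ for $\cK$. If $t_0=0$, we use the constant bound for $t\le H$.
\end{proof}

\subsection{A rate for the minimizers}
By \eqref{eq:values}, any growth estimate for $\cG$ near its minimizers gives a rate for the controls. We prove such an estimate for quadratic tracking on a ring road. The description of the attainable set and the use of the backward solution come from the theory of inverse design \cite{CP,LZ}. In this subsection $\|\cdot\|$ is the norm of $\Lp2([0,1])$.

\begin{theorem}[Rate for the minimizers]\label{thm:ring}
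Let $v(r)=1-r$, and assume \hyp{\eta} and \hyp{C}. Let $\Uad$ be the set of $1$-periodic elements of $\cU$, and
\[
\cJ(u)=\|u-u_d\|^2,\qquad\cK=0,\qquad\cI(u_o)=\alpha\|u_o\|^2,
\]
with $u_d\in\BV([0,1])$ and $\alpha>0$. Then $\cG$ has a unique minimizer $u_o^*$; call $u^*$ its entropy solution. For $0<H\le\frac12$, every $\sigma$-minimizer $u_o^H$ of $\cG_H$ and its nonlocal state $u_H$ satisfy
\[
\|u_o^H-u_o^*\|\le C\big(\sigma+H|\log H|\big)^{1/4},\qquad\|u_H(T)-u^*(T)\|\le C\big(\sigma+H|\log H|\big)^{1/2}.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: the minimizer.} By Theorem~\ref{thm:HL}, every local final state lies in the closed convex set $\mathcal A\coloneqq\{z\in\Uad:\partial_xz\ge-1/(2T)\}$. Let $z^*$ minimize $Q(z)\coloneqq\|z-u_d\|^2+\alpha\|z\|^2$ on $\mathcal A$. By strong convexity, $Q(z)-Q(z^*)\ge\|z-z^*\|^2$ for $z\in\mathcal A$.

Let $\hat u$ be the entropy solution with datum $z^*(-x)$, and put $u^*(t,x)\coloneqq\hat u(T-t,-x)$. For smooth data, $p=\partial_x\hat u$ satisfies $\dot p=2p^2$ along characteristics, and here $p(0)\le1/(2T)$. By mollification and $\Lp1$ contraction we obtain
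\begin{equation}\label{eq:ustar}
-\frac1{2t}\le\partial_xu^*(t)\le\frac1{2(T-t)},\qquad\int_0^1|\partial_xu^*(t)|\dd x\le\frac2T\qquad(0<t<T).
\end{equation}
The second bound follows from the first by periodicity. So $u^*$ is a weak solution which is locally Lipschitz for $0<t<T$ and continuous from $[0,T]$ to $\Lloc$. It is therefore the entropy solution with datum $u_o^*\coloneqq u^*(0)$, and $\|u^*(t)\|$ is constant. Hence $\cG(u_o^*)=Q(z^*)$.

Now let $u_o\in\Uad$ have entropy solution $u$. The function $n(t)\coloneqq\|u_o\|^2-\|u(t)\|^2$ is non-negative, and
\begin{equation}\label{eq:Delta}
\Delta\coloneqq\cG(u_o)-\cG(u_o^*)=Q(u(T))-Q(z^*)+\alpha\,n(T)\ge\|u(T)-z^*\|^2+\alpha\,n(T).
\end{equation}
In particular $u_o^*$ is a minimizer.

\medskip\noindent\textbf{Step 2: the growth of $\cG$.} Consider the continuous function
\[
e(t)\coloneqq\|u(t)-u^*(t)\|^2+n(t)=\|u_o\|^2+\|z^*\|^2-2\int_0^1u\,u^*\dd x.
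\]
We test the equation for $u$ with $u^*$ and use periodicity. For a.e.\ $t\in\,]0,T[$,
\[
e'=-2\int_0^1\big(f(u)-f(u^*)-f'(u^*)(u-u^*)\big)\partial_xu^*\dd x=2\int_0^1(u-u^*)^2\,\partial_xu^*\dd x.
\]
By \eqref{eq:ustar}, $e'\ge-e/t$ and $e'\ge-4/T$. The first inequality and \eqref{eq:Delta} give $t\,e(t)\le T\,e(T)\le C\Delta$. The second then gives
\[
\|u_o-u_o^*\|^2=e(0)\le\frac{C\Delta}t+\frac{4t}T\qquad\text{for all }t\in\,]0,T].
\]
Since $\Delta$ is bounded on $\Uad$, optimizing in $t$ yields $\|u_o-u_o^*\|^4\le C\Delta$. This proves uniqueness.

For $u_o=u_o^H$, Theorem~\ref{thm:rate} gives $\Delta\le\sigma+CH|\log H|$, which proves the first estimate. The second follows from \eqref{eq:Delta} and Theorem~\ref{thm:L2}.
\end{proof}

\section{Optimality of the results}
In this section we show that neither the logarithm in \eqref{eq:intro} nor condition \hyp{C} can be removed.

\subsection{The logarithmic factor}
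\begin{theorem}[Optimality of the rate]\label{thm:sharp}
Assume \hyp{v} and \hyp{\eta}. Let $\bar u_o\coloneqq\mathbf 1_{]-\infty,0[}$, $a\coloneqq Tf'(\frac12)$, $b\coloneqq Tf'(0)$ and
\[
\cJ(u)=\int_a^bu\dd x,\qquad\cK=0,\qquad\cI(u_o)=\|u_o-\bar u_o\|_{\Lp1(\R)}.
\]
There is $c>0$ such that, for all small $H$ and every $\Uad\subset\cU$ containing $\bar u_o$,
\[
\inf_{\Uad}\cG_H\ge\inf_{\Uad}\cG+c\,H|\log H|.
\]
\end{theorem}

These costs satisfy \hyp{R} with $t_0=T$, and \hyp{\cI}. Since $\tv(\bar u_o)=1$, a bound on the total variation of the controls does not improve the rate.

\begin{proof}
\textbf{Step 1: a barrier for $H=1$.} Choose $\zeta\in\mathbf C_c^\infty(]f'(1),f'(0)[;[0,1])$ equal to $1$ near $f'(\frac12)$. For $\kappa\in\,]0,1]$ and $s\coloneqq t+s_0$, define
\[
B(t,x)\coloneqq\kappa\,\zeta(x/s)\log s,\qquad\Psi(t,x)\coloneqq\Phi(s,x)-B(t,x).
\]
For $s_0\ge2$ we have $|\partial_xB|\le Cs^{-1}\log s$ and $|\partial_x^2B|\le Cs^{-2}\log s$. Inside the rarefaction fan, $f'(\partial_x\Phi)=x/s$ and $\partial_x^2\Phi\le-c/s$. We can thus fix $s_0$, independently of $\kappa$, so large that:
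\begin{itemize}
\item $\partial_x\Psi$ takes values in $[0,1]$ and is non-increasing in $x$;
\item if $x/s\in\operatorname{supp}\zeta$, then $\partial_x\Psi(t,x)\ge c$, and $\partial_x^2\Psi\le-c/s$ on $[x,x+1]$.
\end{itemize}
It follows that $\partial_x\Psi\,\big(v(K\partial_x\Psi)-v(\partial_x\Psi)\big)\ge c_1\zeta(x/s)/s$, with $c_1>0$ independent of $\kappa$. On the other hand,
\[
\partial_t\Psi+f(\partial_x\Psi)=-\partial_tB-\frac xs\,\partial_xB+O(|\partial_xB|^2)=-\frac\kappa s\,\zeta(x/s)+O\Big(\frac{\log^2s}{s^2}\Big).
\]
With $\kappa\coloneqq\min(1,c_1)$ we obtain $\cN_1[\Psi]\ge-Cs^{-2}\log^2s$, and this bound is integrable over $t\ge0$.

\medskip\noindent\textbf{Step 2: the lower bound.} Let $u_o\in\Uad$ with $\cI(u_o)<\infty$. Then $U_o\le\Phi(0,\cdot)+\cI(u_o)$. We apply Lemma~\ref{lem:comp} to $H\Psi(t/H,x/H)$ and use that $\Phi$ is Lipschitz and homogeneous of degree one. For small $H$ this gives
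\[
U_H(T,a)\le\Phi(T,a)+\cI(u_o)+CH-\kappa H\log(T/H).
\]
The characteristic issuing from the origin has speed at most $v(0)=f'(0)$, and $U_H(T)$ is non-decreasing. Hence $U_H(T,b)\ge U_o(0)=0=\Phi(T,b)$. Since $\cG(\bar u_o)=\Phi(T,b)-\Phi(T,a)$, we conclude that
\[
\cG_H(u_o)=U_H(T,b)-U_H(T,a)+\cI(u_o)\ge\cG(\bar u_o)+\kappa H\log(T/H)-CH.\qedhere
\]
\end{proof}

\subsection{The condition on the kernel}
The next result extends Example~\ref{ex:1} to every kernel which violates \hyp{C}, and in particular to all step kernels. The cost is modelled on Bolza's classical example in the calculus of variations.

\begin{theorem}[Necessity of Cram\'er's condition]\label{thm:nec}
Assume \hyp{v} and \hyp{\eta}, and suppose that \hyp{C} fails. Let $\Uad=\cU$, $\cK=0$, $\cI=0$ and
\[
\cJ(u)=\int_0^1u(1-u)\dd x+\int_0^1\Big(\int_0^x\big(u(x')-\tfrac12\big)\dd x'\Big)^2\dd x.
\]
Then $\inf_\cU\cG_H=0$ for every $H>0$, whereas $\min_\cU\cG>0$. Moreover, for every $H_n\to0^+$ there are controls $u_o^n$ with $\cG_{H_n}(u_o^n)\to0$ which converge weakly-* to a control that does not minimize $\cG$. In particular, $\cG_H$ does not $\Gamma$-converge to $\cG$.
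\end{theorem}
\begin{proof}
The two terms of $\cJ$ cannot vanish together. The functional $\cG$ is continuous on $\cU$, because the first limit in \eqref{eq:cont} does not use \hyp{C}. So $\min_\cU\cG>0$.

Fix $H>0$ and $\xi\ge1$. Let $\Sigma$ be the $2\pi$-periodic function with $\Sigma(p)=|p|/2$ for $|p|\le\pi$. Put $V\coloneqq v(\frac12)$ and
\[
\Psi(t,x)\coloneqq\frac{x-Vt}2+\frac H\xi\,\Sigma(p),\qquad p=\frac{\xi(x-Vt)}H.
\]
Then $\partial_x\Psi\in\{0,1\}$ a.e., and we take the control $u_o\coloneqq\partial_x\Psi(0,\cdot)$. By \eqref{eq:KL} and the Cauchy--Schwarz inequality,
\[
\Big|\partial_x\Psi*\eta_H-\frac12\Big|=\frac1\xi\Big|\int\big(\Sigma(p+\xi s)-\Sigma(p)\big)\dd\mu\Big|\le\frac1{2\xi}\int\operatorname{dist}(\xi s,2\pi\mathbb Z)\dd\mu\le\frac{C\sqrt{\Lambda(\xi)}}\xi.
\]
Since $\partial_t\Psi=-V\partial_x\Psi$, it follows that $|\cN_H[\Psi]|\le C\sqrt{\Lambda(\xi)}/\xi$. The same bound holds when $\Sigma$ is replaced by a mollification. We apply Lemma~\ref{lem:comp} to the mollified functions and pass to the limit:
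\[
\|U_H(T)-\Psi(T)\|_{\Lp\infty(\R)}\le C\sqrt{\Lambda(\xi)}/\xi.
\]
The function $\partial_x\Psi(T)$ is identically $0$ or $1$ on consecutive intervals of length $\pi H/\xi$. On each of them $u_H(T)-\partial_x\Psi(T)$ has constant sign, so its $\Lp1$ norm there is at most $C\sqrt{\Lambda(\xi)}/\xi$. Summing over the intervals which meet $[0,1]$, we get
\[
\|u_H(T)-\partial_x\Psi(T)\|_{\Lp1([0,1])}\le C(1+H^{-1})\sqrt{\Lambda(\xi)}.
\]
The cost $\cJ$ is Lipschitz for this norm, and $\cJ(\partial_x\Psi(T))\le CH^2/\xi^2$. Hence
\[
\cG_H(u_o)\le C(1+H^{-1})\sqrt{\Lambda(\xi)}+CH^2/\xi^2.
\]
Since \hyp{C} fails, the right-hand side tends to $0$ along a sequence $\xi\to+\infty$. So $\inf_\cU\cG_H=0$.

Given $H_n\to0^+$, we choose $\xi_n\ge1$ such that the corresponding controls satisfy $\cG_{H_n}(u_o^n)\le1/n$. They converge weakly-* to the constant $\frac12$, and $\cG(\frac12)=\frac14>\frac1{12}=\cG(0)$.
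\end{proof}

\section{Conclusion}
Under \hyp{v} and \hyp{\eta}, the convergence of nonlocal control problems to local ones needs no compactness of the controls precisely when the kernel satisfies \hyp{C} (Theorems~\ref{thm:min} and~\ref{thm:nec}). For such kernels, and for the costs \hyp{R} observed away from $t=0$, the error in the optimal value is $O(H|\log H|)$, and this order is attained (Theorems~\ref{thm:rate} and~\ref{thm:sharp}).

Some questions remain open. We do not know whether the second logarithm for $t_0=0$ is needed, or whether the exponent $1/4$ in Theorem~\ref{thm:ring} is optimal. We have also not treated the discrete problems of \cite{FHN}. A discrete version of Proposition~\ref{prop:local} would be a natural step towards a rate in the joint limit $\Delta x,H\to0$.

\end{document}
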